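\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rts}{{\tt RankedLinTS}}
\newcommand{\rtsz}{{\tt RankedLinTS0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\tail}{\bar{\Phi}}

\title{Ranked Thompson Sampling with Correlated Attractions:\\ Linear Regret and Iterated Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranked bandits learn a list of $K$ items by running one learner in each position. Zong et al.\ introduced $\rts$, where each learner is linear Thompson sampling, and measured its regret against the greedy list on users with correlated attractions. We ask whether it learns that list. We show that it can fail, even with i.i.d.\ users and perfect features. With four items and $K = 3$, its regret is linear with probability arbitrarily close to one. The cause is the way in which it avoids duplicate items. We prove that the classical treatment of duplicates restores almost sure convergence, and we determine how slow this convergence can be. The expected $n$-step regret is at most $n$ divided by a power of the $(K - 1)$-fold iterated logarithm of $n$, and a fixed problem with $2K$ items attains this rate up to the power. The worst rate is therefore $n / (\log n)^{\Theta(1)}$ for two positions, $n / (\log \log n)^{\Theta(1)}$ for three, and so on.
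\end{abstract}

\section{INTRODUCTION}

People tend to read a recommended list from the top and leave at the first item that they like \cite{craswell}. Because tastes differ, the attractions of items are correlated. Two similar movies appeal to the same viewers, so the second adds little once the first is shown. The usual benchmark in this setting is the \emph{greedy list}, where each position holds the item that attracts the most users who are not attracted by the items above it.

Zong et al.\ \cite{zong} experiment in exactly this setting. Their users are random rows of a feedback matrix, their features come from factorizing such a matrix, and their regret is measured against the greedy list. Their theory assumes independent attractions. One of their algorithms, the baseline $\rts$, is not built on this assumption. It follows the design of \emph{ranked bandits} \cite{radlinski} and runs a separate copy of linear Thompson sampling in each position.

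There is a tempting argument that $\rts$ must work. The first position faces an ordinary stochastic bandit and settles on the first greedy item. From then on the second position faces a stochastic bandit, and so on down the list. One expects the regret to be about $K$ times that of a single learner. In this paper, we ask whether this argument is right.

We make three contributions. First, we show that $\rts$ can have linear regret. The first position never stops exploring, and its exploration can force a lower position to keep trying its best item in unfavorable circumstances. Second, we study a variant, $\rtsz$, which treats duplicate items as Radlinski et al.\ \cite{radlinski} do. We prove that it converges almost surely to the greedy list and that its expected regret is $O(n / (\log^{(K - 1)} n)^\alpha)$ for some $\alpha > 0$. Third, we prove that all $K - 1$ logarithms are necessary. So the tempting argument is valid for $\rtsz$ in the limit, but each step of the induction can exponentiate the learning time. We are not aware of earlier regret bounds, upper or lower, for ranked Thompson sampling with correlated attractions.

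Section~\ref{sec:background} describes the setting. Section~\ref{sec:main} presents both algorithms and our results. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}. All proofs are in the Appendix.

We write $[n] = \{1, \dots, n\}$, $\log^{(k)}$ for the logarithm iterated $k$ times, and $\tail$ for the upper tail of the standard normal distribution.

\section{BACKGROUND}
\label{sec:background}

This section formalizes the experimental setting of Zong et al.\ \cite{zong}.

\subsection{Cascade Feedback with Correlated Attractions}

The ground set is $E = [L]$, and a \emph{population} is a probability distribution $P$ on $\{0, 1\}^E$. In step $t$, the agent shows a list $A_t$ of $K$ distinct items to a user $w_t$, who is drawn independently from $P$. The user clicks on the first item $e$ with $w_t(e) = 1$. A position is \emph{examined} if no item above it is clicked. For $S \subseteq E$ and $w \sim P$, let
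\[
  F(S) = \PP(w(e) = 1 \text{ for some } e \in S)\,, \qquad
  \bar{w}(e \mid S) = \PP(w(e) = 1 \mid w = 0 \text{ on } S)\,.
\]
Note that $\bar{w}(e \mid S) = 0$ for $e \in S$. We make two standing assumptions. First, there is $p_0 > 0$ such that $F(S) \leq 1 - p_0$ whenever $|S| < K$, so that every position can be examined. Second, the greedy list $A^\ast = (g_1, \dots, g_K)$ is unique, in the sense that $g_k$ is the only maximizer of $\bar{w}(e \mid \{g_1, \dots, g_{k - 1}\})$ over $e \in E$. As in \cite{zong}, the regret is
\[
  R(n) = \EE \sum_{t = 1}^n \big[F(A^\ast) - F(A_t)\big]\,.
\]

\subsection{Features}

Each item has a known feature vector $x_e \in \mathbb{R}^d$. We say that the features are \emph{exact} if each $w$ in the support of $P$ has the form $w(e) = x_e\tp u$ for some $u \in \mathbb{R}^d$. Averaging over the users who reject $S$ then gives a vector $\theta_S$ such that
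\begin{equation}
  \bar{w}(e \mid S) = x_e\tp \theta_S \quad \text{for all } e \in E\,.
  \label{eq:linear}
\end{equation}
Thus the linear model of every position is correct under every fixed prefix. If users are the rows of a matrix $W = U \Sigma V\tp$ of rank $d$, then the rows of $V \Sigma$ are exact features. \emph{One-hot} features, the standard basis of $\mathbb{R}^L$, are exact for every population.

\section{RANKED THOMPSON SAMPLING}
\label{sec:main}

\subsection{Algorithms}

Both algorithms are shown in Algorithm~\ref{alg}, with the variance parameter $\sigma = 1$ of the experiments in \cite{zong}. Each position samples a parameter vector and \emph{proposes} the item with the highest score. Ties are broken in a fixed order. If the position is examined, it updates its statistics with its proposal.

The algorithms differ only when the favorite item of a position is already in the list. $\rts$, which is Algorithm 4 of \cite{zong}, proposes the best remaining item and learns about that item. $\rtsz$ keeps its proposal, shows a filler, and records a zero for the proposal. This zero is the true attraction, because the user has already passed over that item.

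\begin{algorithm}[t]
\caption{$\rts$ and $\rtsz$}
\label{alg}
\begin{algorithmic}
  \STATE $M^k \gets I_d$ and $B^k \gets 0$ for all $k \in [K]$
  \FOR{$t = 1, 2, \dots$}
    \FOR{$k = 1, \dots, K$}
      \STATE Let $S$ be the set of items in positions $1, \dots, k - 1$
      \STATE Sample $\theta^k_t \sim \mathcal{N}((M^k)^{-1} B^k, (M^k)^{-1})$
      \STATE Let the \emph{candidates} be $E \setminus S$ in $\rts$ and $E$ in $\rtsz$
      \STATE Propose the candidate $e_k$ with the highest score $x_e\tp \theta^k_t$
      \STATE Show $e_k$ in position $k$ if $e_k \notin S$, and item $\min (E \setminus S)$ otherwise
    \ENDFOR
    \FORALL{examined positions $k$}
      \STATE $M^k \gets M^k + x_{e_k} x_{e_k}\tp$ and $B^k \gets B^k + x_{e_k} w_t(e_k)$
    \ENDFOR
  \ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis and Discussion}

Our first result is that $\rts$ can converge to a wrong list.

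\begin{theorem}
\label{thm:trap}
Let $L = 4$ and $K = 3$. For every $\gamma \in (0, 1)$, there is a population in which the greedy list is optimal and the following holds for $\rts$ with one-hot features. With probability at least $1 - \gamma$, it shows one fixed suboptimal list in all but $O(\log n)$ of the first $n$ steps. In particular, $R(n) = \Omega(n)$.
\end{theorem}

The proof is in Appendix~\ref{app:trap}, and its idea is as follows. The greedy list is $(a, b, g)$. The fourth item $c$ is almost as attractive as $a$, and overlaps with $g$. The first position tries $c$ a large multiple of $\log n$ times. In most of these steps, the third position shows $g$ to a user who has rejected $c$. These observations bias its estimate of $g$ downward. They also shrink the posterior variance so quickly that the position never tries $g$ below $(a, b)$ again.

In $\rtsz$, the proposal of a position is independent of the current prefix, given the past. Rare prefixes therefore account for only a small share of the observations of each item. This is enough for convergence.

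\begin{theorem}
\label{thm:upper}
Let $K \geq 2$. For every population and all exact features, $\rtsz$ almost surely shows $A^\ast$ in all but $O(n^{1/4})$ of the first $n$ steps. Moreover, there is $\alpha > 0$ such that
\[
  R(n) = O\bigg(\frac{n}{(\log^{(K - 1)} n)^\alpha}\bigg)\,.
\]
\end{theorem}

The constants depend on the population and the features. The key step, in Appendix~\ref{app:upper}, shows that if the first $k - 1$ positions settle by step $\tau$, then position $k$ settles by step $e^{O(\tau)}$. The exponential arises because $\tau$ misleading observations can put the best item $\sqrt{\tau}$ standard deviations below its value. This may look like an artifact of the analysis. Our main result is that the loss can occur in every position.

\begin{theorem}
\label{thm:lower}
For every $K \geq 2$, there are a constant $C$ and a population on $L = 2K$ items, in which the greedy list is optimal, such that $\rtsz$ with one-hot features satisfies
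\[
  R(n) \geq \frac{n}{(\log^{(K - 1)} n)^C}
\]
for all sufficiently large $n$.
\end{theorem}

The population does not depend on $n$. We outline the proof, which is in Appendix~\ref{app:lower}. Each greedy item $g_k$ has a slightly worse rival $r_k$. While position $k - 1$ shows $r_{k - 1}$, the items $g_k$ and $r_k$ are tied. If this lasts $T$ steps, position $k$ observes both $\Omega(T)$ times. When position $k - 1$ switches to $g_{k - 1}$, both items improve, and the one whose estimate rises first shuts out the other. With constant probability the winner is $r_k$. The estimate of $g_k$ is then outdated and has variance $O(1 / T)$, so position $k$ keeps showing $r_k$ for $e^{\Omega(T)}$ steps. This prepares the same event in position $k + 1$. The chain starts when bad luck keeps the first position on $r_1$ for $T$ steps, which has probability $T^{-O(1)}$. We take $T$ of order $\log^{(K - 1)} n$.

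Both hard populations have rational probabilities, and hence are given by finite feedback matrices. In both, the lists on which the algorithms get stuck are close to optimal. Our lower bounds concern the regret of \cite{zong}, and do not rule out a guarantee relative to a $1 - 1/e$ fraction of the optimum.

\section{RELATED WORK}
\label{sec:related}

Ranked bandits are due to Radlinski et al.\ \cite{radlinski}, and a related method is due to Streeter and Golovin \cite{streeter}. Their $(1 - 1/e)$ guarantees require a base algorithm for adversarial bandits, because each position sees rewards that change as the positions above it learn. Stochastic base algorithms have been used in experiments \cite{radlinski,slivkins,zong}, and it is known that these guarantees do not cover them. We quantify what happens to one such algorithm. The difficulty is not inherent in the problem. Lin et al.\ \cite{lin} obtain logarithmic regret against the greedy solution by keeping separate statistics for each prefix.

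Cascading bandits \cite{kveton} assume independent attractions, so the attraction of an item does not depend on the prefix. Their minimax regret \cite{vial} and Thompson sampling \cite{zhong} have been analyzed under this assumption. Gupta et al.\ \cite{gupta} model diversity through known features that depend on the prefix. Observations do not become outdated in any of these models.

Our proofs borrow two devices from Agrawal and Goyal. Lemma~\ref{lem:wait} adapts their bound on the waiting time between plays of an arm \cite{ag-further}, and Lemma~\ref{lem:settle} uses their division into saturated and unsaturated arms \cite{ag-linear}. The unlucky start in Theorem~\ref{thm:lower} is an instance of the polynomial regret tails studied by Fan and Glynn \cite{fan}. Zimmert and Seldin \cite{zimmert} show empirically that stochastic bandit algorithms can be misled when an adversary shifts all means together. In our problem the algorithm creates the shifts itself, and their effects compound along the list.

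\section{CONCLUSIONS}
\label{sec:conclusions}

We study whether Thompson sampling in each position learns the greedy list when attractions are correlated. The algorithm of Zong et al.\ can have linear regret. With the classical treatment of duplicates it converges, and its worst expected regret over fixed problems is $n / (\log^{(K - 1)} n)^{\Theta(1)}$.

Several questions remain open. We do not determine the power of the iterated logarithm. Our lower bounds use one-hot features, and we have not extended them to features from a singular value decomposition. The population in Theorem~\ref{thm:lower} has ties below non-greedy prefixes, and we do not know the worst rate without them. Finally, we do not know whether $\rts$ always converges when $K = 2$, or whether it always earns a $1 - 1/e$ fraction of the optimum in the limit.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Preliminaries}

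\subsection{Notation}

Let $\cH_t$ be the history before step $t$. We fix a position and omit it from the notation. Its sample is $\theta_t = M_t^{-1} B_t + M_t^{-1/2} \xi_t$, where $M_t$ and $B_t$ are its statistics before step $t$ and $\xi_t$ is a standard normal vector. The score of item $e$ is $Y_t(e) = x_e\tp \theta_t$. We call a step \emph{examined} if the position is examined in it. The position \emph{observes} $e$ if it proposes $e$ in an examined step, and the \emph{label} of this observation is $w_t(e)$. Let $N_t(e)$ be one plus the number of observations of $e$ before step $t$. We use two properties.
\begin{itemize}
  \item Given $\cH_t$, the noise $\xi_t$ is independent of the proposals above the position and of whether it is examined.
  \item Given all of these, the label is Bernoulli with a parameter that they determine. We call this parameter the \emph{mean} of the observation.
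\end{itemize}
The mean is $\bar{w}(e \mid S)$, where $S$ is the current prefix. The lemmas in this section do not use its value, and hold for any process with these two properties.

Let $Z_e(i)$ be the sum of the labels minus the means of the first $i$ observations of $e$, held constant after the last observation if there is one. This is a martingale whose increments lie in intervals of length one. By Hoeffding's lemma,
\begin{equation}
  \PP\Big(\max_{j \leq i} |Z_e(j)| \geq z\Big) \leq 2 e^{-2 z^2 / i}\,, \qquad
  \EE \exp\bigg(\frac{3 Z_e(i)^2}{2 (i + 1)}\bigg) \leq 2\,.
  \label{eq:hoeffding}
\end{equation}
In the rest of this section, the features are one-hot and the algorithm is either $\rts$ or $\rtsz$. Let $\mu_t(e)$ be the sum of the means of the observations of $e$ before step $t$, divided by $N_t(e)$. Then
\begin{equation}
  Y_t(e) = \mu_t(e) + \frac{Z_e(N_t(e) - 1)}{N_t(e)} + \frac{\xi_t(e)}{\sqrt{N_t(e)}}\,.
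  \label{eq:score}
\end{equation}
We call the sum of the first two terms the \emph{estimate} of $e$.

\subsection{Technical Lemmas}

\begin{lemma}
\label{lem:score}
With probability $1 - O(L / x)$, the following hold for all $t \geq x$ and $e \in E$.
\begin{enumerate}
  \item[(a)] $|Y_s(e) - \mu_s(e)| \leq 5 \sqrt{\log t / N_s(e)}$ for all $s \leq t$.
  \item[(b)] Let $\ell \geq 0$ and $\rho > 0$. If at most $J$ observations of $e$ in the first $t$ steps have mean above $\ell$, then $e$ is observed with a score above $\ell + \rho$ in at most $2 J / \rho + 100 \rho^{-2} \log t$ of these steps.
\end{enumerate}
\end{lemma}
\begin{proof}
By a union bound, $|\xi_s(e)| \leq 3 \sqrt{\log t}$ and $|Z_e(i)| \leq 2 \sqrt{i \log t}$ for all $s, i \leq t$, $t \geq x$, and $e$, with the stated probability. This gives (a). In (b), we have $\mu_s(e) \leq \ell + J / N_s(e)$. By (a), a score above $\ell + \rho$ requires that $N_s(e)$ is at most the stated bound, and each observation increases $N_s(e)$.
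\end{proof}

We say that step $s$ is \emph{$\Lambda$-open} for $e$ if it is examined, $e$ is a candidate, and all other candidates have scores at most $\mu_s(e) + \Lambda / \sqrt{N_s(e)}$.

\begin{lemma}
\label{lem:wait}
(a) For $\Lambda \geq 0$, the expected number of steps $s$ that are $\Lambda$-open for $e$ and have $N_s(e) \leq m$ is $O(m e^{3 \Lambda^2})$, with an absolute constant.

(b) Suppose that every observation of $e$ has mean at least $\ell \in [0, 1]$, and let $\rho > 0$. Consider the examined steps in which $e$ is a candidate and all candidates have scores at most $\ell - \rho$. Their expected number is bounded by a function of $\rho$ alone.
\end{lemma}
\begin{proof}
Condition on the history up to the $(i - 1)$-th observation of $e$, and let $z_i = \Lambda + |Z_e(i - 1)| / \sqrt{i}$. Whether step $s$ is open does not depend on $\xi_s(e)$. In an open step with $N_s(e) = i$, item $e$ is observed if $\xi_s(e) > z_i$. So the expected number of such steps is at most $1 / \tail(z_i) = O(e^{z_i^2})$. Now (a) follows from $z_i^2 \leq 3 \Lambda^2 + 1.5 Z_e(i - 1)^2 / i$ and \eqref{eq:hoeffding}.

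For (b), define $z_i$ with $\Lambda = 1$, and note that $\mu_s(e) \geq \ell - 1 / i$ when $N_s(e) = i$. Consider the examined steps with $N_s(e) = i$ in which $e$ is a candidate and the other candidates score at most $\ell - \rho$. In each, $Y_s(e) > \ell - \rho$ with probability at least $\tail(z_i - \rho \sqrt{i})$, and then $e$ is observed. The expected number of failures before this is at most $\psi(z_i - \rho \sqrt{i})$, where $\psi = (1 - \tail) / \tail$. Since $\tail(|z|) \leq e^{-z^2 / 2} / 2$, we have $(\log \psi)' \geq 1/2$. Hence $\psi(z_i - \rho \sqrt{i}) \leq e^{-\rho \sqrt{i} / 2} / \tail(z_i)$. We take expectations and sum over $i$.
\end{proof}

The next lemma says that two tied items each receive a constant share of the observations.

\begin{lemma}
\label{lem:tie}
For all $\Lambda_0, \gamma > 0$, there are $\delta > 0$ and $T_{\min}$ with the following property. Suppose that all items are always candidates. Fix two items, a number $\lambda$, and $T \geq T_{\min}$. Consider these conditions on the first $T$ examined steps.
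\begin{enumerate}
  \item[(i)] The remaining items are observed with scores above $\lambda$ at most $T / 10$ times in total.
  \item[(ii)] Both items satisfy $-\Lambda_0 / \sqrt{N_s(e)} \leq \mu_s(e) - \lambda \leq T^{0.4} / N_s(e)$ throughout.
\end{enumerate}
The probability that both conditions hold, and one of the two items is observed fewer than $\delta T$ times, is at most $\gamma$.
\end{lemma}
\begin{proof}
Call the items $e$ and $e'$, and let $m = \lceil \delta T \rceil$. By symmetry, it suffices to bound the probability for $e$ by $\gamma / 2$. Apply \eqref{eq:hoeffding} on the blocks $[2^j m, 2^{j + 1} m)$. This gives $\Lambda_1$, depending only on $\gamma$, such that $|Z_{e'}(i)| \leq \Lambda_1 i / \sqrt{m}$ for all $i \geq m$ with probability at least $1 - \gamma / 6$. For large $T$, with probability at least $1 - \gamma / 6$, at least $2T / 5$ of the steps have $\xi_s(e') \leq 0$. In such a step, if $N_s(e') > m$ and $T$ is large, then $Y_s(e') \leq \ell := \lambda + (\Lambda_1 + 1) / \sqrt{m}$.

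Suppose that $e$ is observed fewer than $m$ times. Then the highest score exceeds $\ell$ in at most $T / 10 + 2m$ of the steps with $\xi_s(e') \leq 0$. For small $\delta$, at least $T / 5$ of them remain. By (ii), they are $\Lambda$-open for $e$ with $\Lambda = \Lambda_0 + \Lambda_1 + 1$. By Lemma~\ref{lem:wait}(a) and Markov's inequality, this has probability $O(\delta e^{3 \Lambda^2})$, which is at most $\gamma / 6$ for small $\delta$.
\end{proof}

\subsection{Topic Populations}

Both hard populations have the following form. There are finitely many \emph{topics}, and each is active for the user independently with a given probability. Each item covers some topics, and attracts the user if one of them is active. Then $\bar{w}(e \mid S)$ is the probability that some topic covered by $e$, and by no item of $S$, is active. We take $p_0$ to be the probability that no topic is active.

\section{Proof of Theorem~\ref{thm:trap}}
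\label{app:trap}

\subsection{Population}

The items are $a, b, c, g$. For rational parameters $0 < 4 \varepsilon \leq \kappa \leq \omega \leq 0.01$, there are seven topics:
\[
\begin{array}{l|ccccccc}
  \text{covered by} & a, c & a, b & c, g & a & b & c & g \\ \hline
  \text{probability} & 1/2 & \omega & \omega & 1/5 + \varepsilon & 2/5 & 1/5 & 1/5 + \kappa
\end{array}
\]
We have $p_0 \geq 0.1$. Let $\lambda = 3/5 + 2 \omega / 5$, $\nu = 1/5 + 4 \omega / 5$, $\varepsilon' = (1 - \omega) \varepsilon$, and $\kappa' = (1 - \omega) \kappa$. The values of $\bar{w}(e \mid S)$ that we need are
\[
\begin{array}{l|cccc}
  S & a & b & c & g \\ \hline
  \emptyset & \lambda + \varepsilon' / 2 & 2/5 + 3 \omega / 5 & \lambda & \nu + \kappa' \\
  \{a\} & 0 & 2/5 & \nu & \nu + \kappa' \\
  \{c\} & \nu + \varepsilon' & 2/5 + 3 \omega / 5 & 0 & 1/5 + \kappa \\
  \{a, b\} & 0 & 0 & \nu & \nu + \kappa' \\
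  \{b, c\} & 1/5 + \varepsilon & 0 & 0 & 1/5 + \kappa
\end{array}
\]
The greedy list is $(a, b, g)$. Any three items miss only the private topic of the fourth, so $\{a, b, g\}$ is the unique optimal set. In $\rts$, every observation of $e$ has a mean between the probability of its private topic and $\bar{w}(e \mid \emptyset)$.

We call a step \emph{clean} if the list starts with $(a, b)$, \emph{masked} if it starts with $(c, b)$, and \emph{stray} otherwise. The constants $\omega$ and $\kappa$ are chosen below. We then take a large integer $t_0$ and set $\varepsilon = 1 / t_0$. We write w.h.p.\ for a probability that tends to one as $t_0 \to \infty$. We work on the event of Lemma~\ref{lem:score} with $x = t_0$, in all three positions.

\subsection{Bound on Stray Steps}

In position 1, the means of $b$ and $g$ are below $0.45$. By Lemma~\ref{lem:score}(b), they are observed with scores above $0.5$ only $O(\log t)$ times in the first $t \geq t_0$ steps. By Lemma~\ref{lem:wait}(b) for item $a$, w.h.p.\ all scores are at most $0.5$ in no more than $\log t_0$ steps. So position 1 shows $b$ or $g$ only $O(\log t)$ times.

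In all other steps, $b$ is a candidate in position 2 and the other candidates have means below $0.25$. The means of $b$ are always at least $0.4$. We repeat the argument in position 2 with threshold $0.3$. Hence there is an absolute constant $C_0$ such that, w.h.p.\ for all $t \geq t_0$,
\begin{equation}
  \text{position 3 is examined in at most } C_0 \log t \text{ stray steps up to } t\,.
  \label{eq:stray}
\end{equation}
We fix $\omega$ so that $\omega \sqrt{C_0} \leq 0.1$.

\subsection{Bounds on Clean and Masked Steps}

We use the following argument three times. Let $m(t)$, $\Lambda(t)$, and $V(t)$ satisfy $m e^{3 \Lambda^2} / V = O(t^{-0.1})$, with $m$ increasing. Suppose that $N_t(e) \leq m(t)$ would make at least $V(t)$ of the first $t$ steps $\Lambda(t)$-open for $e$. Apply Lemma~\ref{lem:wait}(a), Markov's inequality, and a union bound over $t = 2^j t_0$. This shows that, w.h.p.,
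\begin{equation}
  N_t(e) > m(t / 2) \quad \text{for all } t \geq t_0\,.
  \label{eq:explore}
\end{equation}

First take item $a$ in position 1 and $m = t^{0.9}$. By Lemma~\ref{lem:score}(b), other items are observed with scores above $\lambda + t^{-0.46}$ in $o(t)$ steps. So \eqref{eq:explore} applies with $\Lambda = 2$ and $V = t / 2$.

Next take item $c$ in position 1 and $m = A \log t$, for any constant $A$. Let $\eta = 0.05 / \sqrt{A}$. For large $t_0$, we have $\varepsilon \leq \eta$, and other items are observed with scores above $\lambda + 2 \eta$ in $O(\log t)$ steps. So \eqref{eq:explore} applies with $\Lambda = 1 + 0.1 \sqrt{\log t}$ and $V = t / 2$.

Finally, apply Lemma~\ref{lem:tie} to $a$ and $c$ in position 1, with $T = t_0$ and $\Lambda_0 = 1$. Its conditions hold by the previous subsection and because $\varepsilon = 1 / t_0$. Outside an event of probability $\gamma / 2$, item $c$ is shown first in at least $\delta_0 t_0$ of the first $t_0$ steps, where $\delta_0 \leq 1$ depends only on $\gamma$. We exclude that event from now on.

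The users in the steps in which position 1 shows a given item are i.i.d. So w.h.p., for all $i \geq \log t_0$, at least $i / 20$ of the first $i$ of them have no active topic and examine position 3. We combine this with \eqref{eq:stray} and set $\delta = \delta_0 / 50$. For any constant $A'$, w.h.p.\ for all $t \geq t_0$, the steps up to $t$ in which position 3 is examined include
\begin{equation}
  \text{at least } t^{0.85} \text{ clean steps, and at least } \max \{2 \delta t_0, A' \log t\} \text{ masked steps}\,.
  \label{eq:counts}
\end{equation}
We set $\rho = \omega \delta / 10$ and $A_1 = 36 / \rho^2$, and fix $\kappa$ so that $2 \kappa \sqrt{2 A_1} \leq 0.1$. In particular, $\kappa \leq \rho / 100$.

\subsection{The Third Position}

\emph{The score of $c$.} The mean of $c$ is $\nu$ in clean steps and at least $\nu - \omega$ in stray steps. It is not a candidate in masked steps. By \eqref{eq:stray}, for $s \leq t$ and $t \geq t_0$,
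\[
  \mu_s(c) \geq \nu - \frac{1 + \omega \min \{N_s(c), C_0 \log t\}}{N_s(c)} \geq \nu - \frac{1 + 0.1 \sqrt{\log t}}{\sqrt{N_s(c)}}\,.
\]
Its only competitor in clean steps is $g$. By Lemma~\ref{lem:score}(b), $g$ is observed with a score above $\nu + 2 \kappa$ only $O(\kappa^{-2} \log t)$ times. So by \eqref{eq:counts}, we can apply \eqref{eq:explore} with $m = 2 A_1 \log t$, $\Lambda = 1 + 0.2 \sqrt{\log t}$, and $V = t^{0.8}$. This gives $N_t(c) \geq A_1 \log t$. By Lemma~\ref{lem:score}(a),
\begin{equation}
  Y_t(c) \geq \nu - 6 / \sqrt{A_1} = \nu - \rho \quad \text{for all } t \geq t_0\,.
  \label{eq:c}
\end{equation}

\emph{Masked observations of $g$.} In masked steps, the candidates are $a$ and $g$. Outside stray steps, the observations of $a$ have means at most $1/5 + \kappa / 4$. So $a$ is observed with a score above $1/5 + \kappa / 2$ only $O(\kappa^{-2} \log t)$ times. The means of $g$ are at least $1/5 + \kappa$. So by Lemma~\ref{lem:wait}(b), w.h.p.\ both scores are at most $1/5 + \kappa / 2$ in no more than $\log t_0$ examined masked steps. Let $f(t)$ be the number of observations of $g$ in masked steps before $t$. Taking $A'$ large in \eqref{eq:counts}, we get
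\[
  f(t) \geq \max \{\delta t_0, A_1 \log t, C_0 \log t\} \quad \text{for all } t > t_0\,.
\]

\subsection{Completing the Proof}

For large $t_0$, all of the above holds with probability at least $1 - \gamma$. We show by induction that $Y_t(g) < Y_t(c)$ in position 3 for all $t > t_0$. Suppose that this holds in steps $t_0 + 1, \dots, t - 1$. Then $g$ was not observed in any of those steps that were clean. So it has at most $t_0 + C_0 \log t \leq (1 / \delta + 1) f(t)$ observations outside masked steps, and at least a $\delta / 3$ fraction of its observations are masked. These have mean $\nu + \kappa - 4 \omega / 5$, and the others have mean at most $\nu + \kappa$. By Lemma~\ref{lem:score}(a) and \eqref{eq:c},
\[
  Y_t(g) \leq \nu + \kappa - \frac{4 \omega \delta}{15} + \frac{5}{\sqrt{A_1}} = \nu + \kappa - \frac{11}{6} \rho < Y_t(c)\,.
\]
Thus every clean step after $t_0$ shows $(a, b, c)$.

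It remains to count the other steps, with $t_0$ and $\varepsilon$ now fixed. Lemmas~\ref{lem:score}(b) and \ref{lem:wait}(b), with threshold $\lambda + \varepsilon' / 4$, show that position 1 shows $c$ only $O(\log n)$ times. The user is independent of the list. So by \eqref{eq:stray} and the strong law of large numbers, there are $O(\log n)$ stray steps in total. This proves the first claim. The second follows because no list is better than $A^\ast$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

From here on, the algorithm is $\rtsz$.

\subsection{One Position}

We state the key lemma so that it also applies in Appendix~\ref{app:lower}. Fix a position, and declare each step \emph{regular} or not by a fixed rule that depends on the proposals above it. Fix a set $G \subseteq E$, an item $g \in G$, a number $\Delta > 0$, and a vector $\theta$ with $x_e\tp \theta \in [0, 1]$ for all $e$. Let $\lambda = x_g\tp \theta$, $\Delta_e = \lambda - x_e\tp \theta$, and $\zeta = \Delta / 1000$. We assume that $\Delta_e \geq 0$ for all $e$, that $\Delta_e \geq \Delta$ for $e \notin G$, and one of the following.
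\begin{itemize}
  \item[(A)] In regular steps, the mean of each item $e$ is $x_e\tp \theta$.
  \item[(B)] The features are one-hot. In regular steps, the mean of each item $e$ is at most $x_e\tp \theta + \zeta$. It is also at least $x_e\tp \theta - \zeta$ if $e = g$ or $e \notin G$.
\end{itemize}
Given $\cH_t$, let $\pi_t$ be the probability that step $t$ is irregular, and let $q_t$ be the probability that the proposal is outside $G$.

\begin{lemma}
\label{lem:settle}
There are $C, \alpha > 0$, depending only on $L$, $p_0$, $\Delta$, and $\|\theta\|_2$, such that for all $\tau \geq 1$ and $x \geq e^{C \tau}$,
\[
  \PP\big(\pi_t \leq t^{-2/3} \text{ for all } t \geq \tau, \text{ and } q_t > t^{-3/4} \text{ for some } t \geq x\big) \leq C x^{-\alpha}\,.
\]
\end{lemma}
\begin{proof}
Let $\eta = 1 / (400 L)$. We take $C$ large, so that $x$ is large. We work on the event that $\pi_t \leq t^{-2/3}$ for all $t \geq \tau$, and discard events of probability $O(x^{-\alpha})$.

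\emph{Step 1: noise and irregular observations.} Apply \eqref{eq:hoeffding} on dyadic blocks of $i$. Outside an event of probability $2 L \sum_{j \geq 0} \max \{2^j, x\}^{-\eta^2}$,
\[
  |Z_e(i)| \leq \eta \sqrt{i \log \max \{i, x\}} \quad \text{for all } e \text{ and } i\,.
\]
Let $I_e(i)$ count the irregular steps among the first $i$ observations of $e$. Let $I'_e(i)$ count those that occur in steps $t$ with $\pi_t \leq t^{-2/3}$, so that $I_e(i) \leq \tau + I'_e(i)$. Given $\cH_t$, the proposal is independent of the prefix and of the examination. Therefore, given $\cH_t$ and that $e$ is observed, step $t$ is irregular with probability at most $\pi_t / p_0$. This is the property that $\rts$ lacks. The $j$-th observation occurs in a step $t \geq j$. Hence $\log \EE e^{I'_e(i)} \leq 2 \sum_{j \leq i} j^{-2/3} / p_0$, and
\begin{equation}
  \PP(I'_e(i) \geq z) \leq \exp(6 i^{1/3} / p_0 - z)\,.
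  \label{eq:irregular}
\end{equation}
We claim that $I_e(i) \leq \eta \sqrt{i \log x}$ for all $e$ and $i$. This is trivial for $i \leq \eta^2 \log x$. For larger $i$, the bound is at least $\eta^2 \log x \geq 2 \tau$. By \eqref{eq:irregular}, it then fails with probability at most $\exp(-\eta \sqrt{i \log x} / 4)$. These probabilities sum to $O(x^{-\eta^2 / 8})$.

\emph{Step 2: accuracy.} Fix $t \geq x$. Let $\bar{\theta}_s = M_s^{-1} B_s$ and $\sigma_s(e) = (x_e\tp M_s^{-1} x_e)^{1/2}$. Note that $\sigma_s(e)$ is nonincreasing in $s$, and is at most $i^{-1/2}$ after $i$ observations of $e$. We claim that, for all $s \leq t$,
\begin{equation}
  |x_e\tp (\bar{\theta}_s - \theta)| \leq \zeta + 0.01\, \sigma_s(e) \sqrt{\log t}\,,
  \label{eq:accuracy}
\end{equation}
where for $e \in G \setminus \{g\}$ we claim only the upper bound on $x_e\tp (\bar{\theta}_s - \theta)$. Suppose that $e$ has $i_e$ observations before step $s$, and let $D_e$ be the sum of their labels minus $i_e x_e\tp \theta$. Then $\bar{\theta}_s - \theta = M_s^{-1} (\sum_e D_e x_e - \theta)$. Under (A), Step 1 gives $|D_e| \leq 2 \eta \sqrt{i_e \log t}$. So
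\[
  \|\bar{\theta}_s - \theta\|_{M_s} \leq \sum_e |D_e| \sigma_s(e) + \|\theta\|_2 \leq 2 L \eta \sqrt{\log t} + \|\theta\|_2 \leq 0.01 \sqrt{\log t}\,,
\]
and \eqref{eq:accuracy} follows by the Cauchy--Schwarz inequality. Under (B), the error of $e$ equals $(D_e - x_e\tp \theta) / (i_e + 1)$. The required bounds on $D_e$ grow by $\zeta i_e$, which again gives \eqref{eq:accuracy}.

\emph{Step 3: a step with little exploration.} Call an item \emph{saturated} once it has $9 \zeta^{-2} \log t$ observations. Let $u_s$ be the probability, given $\cH_s$, that the proposal is unsaturated. Let $X_s$ indicate that an unsaturated item is observed in step $s$. Then $\sum_s X_s = O(\log t)$ always, and the process $\exp \sum_s (p_0 u_s / 2 - X_s)$ is a supermartingale. So $\sum_{s \leq t} u_s = O(\log t)$ with probability at least $1 - t^{-2}$. We take a union bound over $t \geq x$, and choose $s \leq t$ with $u_s = O(t^{-1} \log t)$.

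By \eqref{eq:accuracy}, a saturated item scores above $\lambda + 2 \zeta$ with conditional probability at most $\tail(2.99 \sqrt{\log t}) \leq t^{-4}$. If some score exceeds $\lambda + 2 \zeta$ and no saturated score does, the proposal is unsaturated. So for $e = g$ and for $e \notin G$,
\[
  \tail\bigg(\frac{\Delta_e + 3 \zeta}{\sigma_s(e)} + 0.01 \sqrt{\log t}\bigg) \leq \PP(Y_s(e) > \lambda + 2 \zeta \mid \cH_s) \leq u_s + L t^{-4} \leq t^{-0.95}\,.
\]
Since $\tail(1.31 \sqrt{\log t}) > t^{-0.95}$ for large $t$, we get
\[
  \sigma_t(e) \leq \sigma_s(e) \leq \frac{\Delta_e + 3 \zeta}{1.3 \sqrt{\log t}}\,.
\]
This is trivial if $x_e = 0$.

\emph{Step 4: the proposal in step $t$.} A proposal outside $G$ requires that $Y_t(g) \leq \lambda - 5 \zeta$, or that $Y_t(e) \geq \lambda - 5 \zeta$ for some $e \notin G$. For such $e$, we have $(\Delta_e - 6 \zeta) / (\Delta_e + 3 \zeta) \geq 0.99$. By \eqref{eq:accuracy} and Step 3, each of these events has conditional probability at most $\tail(1.27 \sqrt{\log t}) \leq t^{-0.8}$. Therefore $q_t \leq L t^{-0.8} \leq t^{-3/4}$.
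\end{proof}

\subsection{Completing the Proof}
\label{app:iterate}

In position $k$, call a step regular if the positions above it propose $g_1, \dots, g_{k - 1}$. By \eqref{eq:linear}, assumption (A) holds with $G = \{g_k\}$. Take $C \geq 1$ and $\alpha \leq 1/2$ that work in Lemma~\ref{lem:settle} for all positions. For large $x$, let $\tau_1 = x$ and $\tau_{k + 1} = e^{C \tau_k}$.

All steps are regular for position 1. If $q_t \leq t^{-3/4}$ for all $t \geq \tau_k$ in each of the first $k$ positions, then position $k + 1$ has $\pi_t \leq K t^{-3/4} \leq t^{-2/3}$ for all $t \geq \tau_k$. By induction, with probability at least $1 - K C x^{-\alpha}$,
\[
  \PP(A_t \neq A^\ast \mid \cH_t) \leq K t^{-3/4} \quad \text{for all } t \geq \tau_K\,.
\]
Letting $x \to \infty$, we see that almost surely this inequality holds for all large $t$. The first claim follows from L\'evy's extension of the Borel--Cantelli lemma. Moreover,
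\[
  R(n) \leq \tau_K + 4 K n^{1/4} + n K C x^{-\alpha}\,.
\]
We choose $x$ so that $\tau_K = \sqrt{n}$. Then $x = \Omega(\log^{(K - 1)} n)$, which gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Population}

Let $\Delta = 1 / (K + 1)$ and $D = \Delta / 4000$. For $k \in [K]$, topic $(k, 0)$ has probability $(K + 1 - k) \Delta$, and topics $(k, 1), \dots, (k, 4)$ have probability $D$ each. \emph{Level} $k$ has two items:
\[
  g_k \text{ covers } (k, 0), (k, 1), (k, 2), (k, 3), (k, 4)\,; \qquad
  r_k \text{ covers } (k, 0), (k, 1), (k + 1, 1), (k + 1, 2)\,.
\]
For $k = K$, we delete the last two topics in both lists.

A step is \emph{regular} for position $k$ if each position $j < k$ proposes an item of level $j$. In such a step, the mean of an item of level $j$ is within $4D = \Delta / 1000$ of $(K + 1 - j) \Delta$ if $j \geq k$, and within $4D$ of zero if $j < k$. So assumption (B) of Lemma~\ref{lem:settle} holds with $G = \{g_k, r_k\}$, with $r_k$ in the role of the distinguished item $g$.

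A regular step is \emph{low} if $k \geq 2$ and position $k - 1$ proposes $r_{k - 1}$, and \emph{high} otherwise. In low steps, $g_k$ and $r_k$ have the same mean $\lambda_k \in (0, 1)$. In high steps, the means of $r_k$ and $g_k$ are, respectively,
\[
  \lambda'_k = 1 - (1 - \lambda_k)(1 - D)\,, \qquad \lambda''_k = 1 - (1 - \lambda_k)(1 - D)^2\,.
\]
For $k = 1$, these equations define $\lambda_1$. Let $\rho = \min_k (\lambda''_k - \lambda'_k) / 5$, and note that also $\lambda'_k - \lambda_k \geq 5 \rho$.

The unique greedy list is $(g_1, \dots, g_K)$. It covers all topics, so it is optimal. Any other list with one item of each level is suboptimal, because it misses topic $(k, 2)$ for the smallest $k$ such that it contains $r_k$.

\subsection{An Unlucky Start}

Let $\PP_m$ be the law of a modified process. In the first $m$ steps in which position 1 shows $g_1$, the user is drawn conditionally on $w_t(g_1) = 0$. Any event $\mathcal{E}$ that is determined by the first $n$ steps satisfies
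\begin{equation}
  \PP(\mathcal{E}) \geq (1 - \lambda''_1)^m\, \PP_m(\mathcal{E})\,.
  \label{eq:measure}
\end{equation}
The modification only lowers the means of $g_1$ in position 1, which (B) allows. So all our lemmas hold under $\PP_m$, with constants that do not depend on $m$. We now work under $\PP_m$. Constants depend only on $K$, and w.h.p.\ refers to $m \to \infty$. The following hold w.h.p.
\begin{itemize}
  \item[(E1)] For all $k$ and $t \geq m$, given $\cH_t$, position $k$ proposes outside level $k$ with probability at most $t^{-3/4}$.
  \item[(E2)] For all $t \geq m^4$, at most $t^{1/3}$ of the first $t$ steps contain such a proposal, and at least $p_0 t / 2$ of the first $t$ users have no active topic.
\end{itemize}
For (E1), we iterate Lemma~\ref{lem:settle} as in Appendix~\ref{app:iterate}, with $x$ chosen so that $\tau_K = m$. Then (E2) follows from Chernoff bounds for adapted indicators and a union bound over $t$.

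Let $H = \lceil 3 / \rho \rceil$ and $T_0 = m$. Let $T_1$ be the step in which position 1 observes $g_1$ for the $(H m)$-th time. For $k \geq 2$, let $T_k$ be the step in which position $k$ observes $g_k$ for the $(H T_{k - 1})$-th time after step $T_{k - 1}$. These stopping times are almost surely finite. Indeed, as long as an item is not observed, it has a fixed positive probability of scoring above one while all other items score below one. By definition,
\begin{equation}
  \text{position } k \text{ observes } g_k \text{ at most } (H + 1) T_{k - 1} \text{ times up to step } T_k\,.
  \label{eq:few}
\end{equation}
For constants $\alpha_j > 0$, let $\cG_k$ be the event that the following hold for all $j \in [k]$.
\begin{itemize}
  \item[(G1)] $T_j \geq \exp(\alpha_j T_{j - 1})$.
  \item[(G2)] If $j \geq 2$, position $j$ observes $g_j$ at most $p_0 T_{j - 1} / 4$ times in the steps $T_{j - 1} < t \leq \exp(\alpha_j T_{j - 1})$.
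  \item[(G3)] For all $t > T_j$, given $\cH_t$, position $j$ proposes $g_j$ with probability at least $1 - 2 m^{-3/4}$.
\end{itemize}

\begin{lemma}
\label{lem:chain}
There are constants $\alpha_k, \beta_k > 0$ such that $\PP_m(\cG_k) \geq \beta_k$ for all $k \in [K]$ and all large $m$.
\end{lemma}

We prove the lemma by induction on $k$ in the next three subsections.

\subsection{The First Position}

While $g_1$ has between $m$ and $9m / 8$ observations, its estimate is at most $1/8$. So its score exceeds $1/4$ with probability at most $e^{-m / 128}$ in each step. W.h.p.\ this does not happen up to step $e^{m / 256}$. Any other observation of $g_1$ in this range occurs in a step in which all scores are at most $1/4$. The mean of $r_1$ is at least $1/2$, so by Lemma~\ref{lem:wait}(b) there are w.h.p.\ fewer than $m / 9$ such steps. This gives (G1) with $\alpha_1 = 1 / 256$.

By (E2), $r_1$ has at least $m$ observations at step $T_1$. By the strong law of large numbers and the choice of $H$, w.h.p.\ the estimate of $g_1$ is at least $\lambda''_1 - 2 \rho$ in all later steps, and that of $r_1$ is at most $\lambda'_1 + 2 \rho$. Then $r_1$ outscores $g_1$ with conditional probability at most $e^{-\rho^2 m / 4}$. Together with (E1), this gives (G3). So $\cG_1$ holds w.h.p.

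\subsection{The Rival Takes the Lead}

Let $k \geq 2$. We write $T = T_{k - 1}$, and drop the index $k$ from $g_k$, $r_k$, and their means. Let $U(e)$ be the sum of the labels of $e$ minus $\lambda N(e)$, so that the estimate of $e$ is $\lambda + U(e) / N(e)$. We show that there is a constant $\delta \in (0, p_0 / 2]$ with the following property. For every constant $A$, with probability bounded away from zero, $\cG_{k - 1}$ holds and the statistics after step $T$ satisfy
\begin{equation}
  N(g), N(r) \geq \delta T\,, \qquad U(g) \leq 6 \sqrt{T}\,, \qquad A \sqrt{T} \leq U(r) \leq T^{2/3}\,.
  \label{eq:lead}
\end{equation}

Let $\cU$ be generated by the proposals of positions $1, \dots, k - 1$ in all steps, and by which of the positions $1, \dots, k$ are examined in all steps. It determines $T$ and $\cG_{k - 1}$. The upper positions never use the noise or the labels of position $k$. So given $\cU$, position $k$ faces a fixed sequence of examined steps and prefixes, with fresh Gaussian noise and fresh Bernoulli labels. In particular, Lemmas~\ref{lem:score} and \ref{lem:tie} apply given $\cU$, with $T$ treated as a constant.

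Let $\mathcal{A} \in \cU$ be the event that $\cG_{k - 1}$ holds, that position $k$ is examined in at least $p_0 T / 2$ of the first $T$ steps, and that at most $2 T^{1/3}$ of these examined steps are not low. In an examined high step, position $k - 1$ observes $g_{k - 1}$. By \eqref{eq:few} and (G1), there are $O(\log T)$ such steps. So (E2) gives $\PP_m(\mathcal{A}) \geq \beta_{k - 1} - o(1)$. On $\mathcal{A}$, we have $T \geq e^{m / 256}$. The items outside level $k$ have means at most $\lambda - \Delta / 2$ in regular steps. So on $\mathcal{A}$, Lemma~\ref{lem:score}(b) shows that, w.h.p.\ given $\cU$,
\begin{equation}
  \text{items outside level } k \text{ are observed with scores above } \lambda \text{ only } O(T^{1/3}) \text{ times up to step } T\,.
  \label{eq:others}
\end{equation}
We split the examined steps up to $T$ into two halves.

\emph{First half.} We apply Lemma~\ref{lem:tie} to $g$ and $r$ with $\gamma = 0.1$. Condition (i) follows from \eqref{eq:others}, and the upper bound in (ii) holds on $\mathcal{A}$. For the lower bound in (ii), both items have means at least $\lambda$ in regular steps. So it suffices that $I_e(i) \leq (\Lambda_0 - 1) \sqrt{i}$ for all $i$, where $I_e(i)$ counts irregular observations as in Lemma~\ref{lem:settle}. We bound the probability of this without conditioning on $\cU$. Iterating Lemma~\ref{lem:settle} with a large constant $x$ gives a constant $\tau$ such that $\pi_t \leq t^{-2/3}$ for all $t \geq \tau$, with probability at least $1 - \beta_{k - 1} / 20$. By \eqref{eq:irregular} and a union bound over $i$, a large constant $\Lambda_0$ then works with probability at least $1 - \beta_{k - 1} / 10$.

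By \eqref{eq:hoeffding}, given $\cU$, both $|Z_g|$ and $|Z_r|$ stay below $2 \sqrt{T}$ with probability at least $0.99$. Hence there is a constant $\delta \in (0, p_0 / 2]$ such that, with probability at least $\beta_{k - 1} / 2$, the event $\mathcal{A}$ holds and the first half ends with
\[
  N(g), N(r) \geq \delta T\,, \qquad |U(g)|, |U(r)| \leq 3 \sqrt{T}\,.
\]

\emph{Second half.} Condition on $\cU$ and on such a first half. For a constant $h$, let $\mathbb{Q}$ be the law under which the observations of $r$ in the low steps of the second half have mean $\lambda + h / \sqrt{T}$. Under $\mathbb{Q}$, with probability at least $0.99$, the centered label sums of both items in the second half stay within $2 \sqrt{T}$ of zero. In that case, throughout the second half,
\[
  U(g) \leq 6 \sqrt{T}\,, \qquad |U(r) - h i / \sqrt{T}| \leq 6 \sqrt{T}\,,
\]
where $i$ counts the low observations of $r$ in this half. Then any step with $\xi_t(g) \leq 0$ and $\xi_t(r) \geq 13 / \delta$ has
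\[
  Y_t(r) > \lambda + \frac{6}{\delta \sqrt{T}} \geq Y_t(g)\,.
\]
W.h.p.\ the second half has at least $2 p T$ such steps, where $p > 0$ depends only on $\delta$ and $p_0$. In each, either $r$ is observed or an item outside level $k$ is observed with a score above $\lambda$. The latter happens only $O(T^{1/3})$ times. Indeed, we may assume that the bounds in the proof of Lemma~\ref{lem:score} hold in the first half, which costs $o(1)$ in probability. W.h.p.\ under $\mathbb{Q}$ they also hold for the noise and the label sums of the second half, and the two together give \eqref{eq:others}. So $p T \leq i \leq T$ at the end. With $h = (A + 6) / p$, the event \eqref{eq:lead} has $\mathbb{Q}$-probability at least $1/2$.

The Kullback--Leibler divergence of $\mathbb{Q}$ from the true conditional law is at most $h^2 / (\lambda (1 - \lambda))$. By the data processing inequality, \eqref{eq:lead} has true conditional probability at least $\frac{1}{4} \exp(-2 h^2 / (\lambda (1 - \lambda)))$, which is a constant.

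\subsection{The Rival Keeps the Lead}

We choose $A$ so that $\delta (A - 1) / 4 \geq 7$ and $\tail((A - 1) \sqrt{\delta / 32}) \leq \delta \rho / 20$. We show that the probability that $\cG_{k - 1}$, (E1), and \eqref{eq:lead} hold but $\cG_k$ fails is $o(1)$. This completes the proof of Lemma~\ref{lem:chain}.

We return to the filtration $(\cH_t)$ and start from the stopping time $T \geq e^{m / 256}$. The bounds in (E1) and (G3) for step $t$ are determined by $\cH_t$. We stop the processes below when (E1), or (G3) for some $j < k$, first fails after $T$. Until then, each step is high with conditional probability $1 - o(1)$. This remains true given that a particular item is observed, as in Step 1 of Lemma~\ref{lem:settle}. By Hoeffding's lemma and the maximal inequality for supermartingales, w.h.p.\ for all $i$,
\begin{equation}
  \text{the first } i \text{ labels of } r \text{ and } g \text{ after } T \text{ sum to within } \rho i + T^{1/3} \text{ of } \lambda' i \text{ and } \lambda'' i, \text{ respectively}\,.
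  \label{eq:labels}
\end{equation}

Let $i$ and $j$ be the current numbers of observations of $r$ and $g$ after step $T$. By \eqref{eq:lead} and \eqref{eq:labels},
\[
  U(r) \geq V_i := (A - 1) \sqrt{T} + \rho i\,, \qquad U(g) \leq 6 \sqrt{T} + j\,.
\]
Call the state \emph{safe} if $6 \sqrt{T} + j \leq \delta V_i / 4$.

\emph{While $i < T$.} We have $N(r) \leq 2T$. In a safe state, the estimate of $r$ is at least $\lambda + V_i / (2T)$ and that of $g$ is at most $\lambda + V_i / (4T)$. The difference of the two scores has variance at most $2 / (\delta T)$. By the choice of $A$, item $g$ outscores $r$ with probability at most $\delta \rho / 20$. By (E1), given that one of the two is observed, it is $g$ with probability at most $\delta \rho / 10$. So along these observations, the walk $j - \delta \rho i / 4$ has bounded increments, and a drift of at most $-\delta \rho / 8$ while the state is safe. It starts at zero and must exceed $\sqrt{T}$ for the state to become unsafe. This has probability $e^{-\Omega(\sqrt{T})}$. So w.h.p.\ the state is safe up to and including the moment when $i = T$. In particular, $j \leq \delta V_T / 4 \leq p_0 T / 4$ until then.

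\emph{Once $i \geq T$.} The estimate of $r$ is at least $\lambda + \rho i / (T + 1 + i) \geq \lambda + 0.4 \rho$. Until $g$ is observed again, its estimate is at most $\lambda + V_T / (4T) \leq \lambda + 0.3 \rho$. So $g$ outscores $r$ with probability at most $\exp(-\rho^2 \delta T / 400)$ in each step. Let $\alpha_k = \rho^2 \delta / 800$. By a union bound, w.h.p.\ $g$ is not observed again up to step $\exp(\alpha_k T)$. This gives (G2). It also gives (G1), because $p_0 T / 4 < H T$.

\emph{After step $T_k$.} Now $j \geq H T$. By \eqref{eq:labels}, the estimate of $g$ is at least $\lambda'' - \rho - 3T / j \geq \lambda'' - 2 \rho$. By \eqref{eq:lead} and \eqref{eq:labels}, that of $r$ is at most $\lambda' + \rho + 2 T^{2/3} / (\delta T) \leq \lambda' + 2 \rho$. So $r$ outscores $g$ with conditional probability at most $e^{-\rho^2 \delta T / 4}$. Together with (E1), this gives (G3). \qed

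\subsection{Completing the Proof}

Let $m = \lceil C_1 \log^{(K)} n \rceil$. If the constant $C_1$ is large, then (G1) implies that $T_K \geq n$ on $\cG_K$, for all large $n$. Suppose that $\cG_K$ and (E2) hold. By Lemma~\ref{lem:chain}, this has $\PP_m$-probability at least $\beta_K / 2$.

Call a step \emph{perfect} if each position $k$ observes $g_k$ in it. We bound the number of perfect steps up to $n$. Let $k$ be the smallest index with $T_k \geq n$. If $k = 1$, there are at most $H m$ of them. Suppose that $k \geq 2$. By \eqref{eq:few} and (G1), there are $O(\log n)$ perfect steps up to $T_{k - 1}$. If $n \leq \exp(\alpha_k T_{k - 1})$, there are at most $p_0 n / 4$ more by (G2). Otherwise, there are at most $H T_{k - 1} = O(\log n)$ more. In all cases, at most $p_0 n / 4 + O(\log n)$ steps are perfect.

By (E2), in at least $p_0 n / 2 - n^{1/3}$ steps all positions are examined and propose within their levels. So at least $p_0 n / 8$ of the first $n$ lists have one item of each level and contain a rival. Each such list has regret at least a positive constant, and no list has negative regret. By \eqref{eq:measure},
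\[
  R(n) = \Omega\big(n (1 - \lambda''_1)^m\big) \geq \frac{n}{(\log^{(K - 1)} n)^C}
\]
for a suitable constant $C$ and all large $n$. \qed

\end{document}
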